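\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\h}{\mathsf h}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}

\title{Why Upper-Bounded Rewards Have Learnable Features:\\ A Half-Degree Analysis}
\author{Claude}
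\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-learning guarantees for reward models start by assuming that the reward
has hidden low-dimensional structure. We show that, for polynomial rewards, such
structure already follows from the reward being bounded above. Let $r^*$ be any
polynomial of degree $q$ in $x\sim\mathcal N(0,I_d)$ with $\sup r^*\le1$ and
$\|r^*\|_{L^2}\le1$. We prove that $r^*$ is $\eps$-close to a Wick polynomial in
$\mathrm{poly}(1/\eps)$ features of degree at most $q/2$. A polynomial-time
algorithm finds the features and fits the reward from
\[
  \widetilde O\big(d^{q/2}\eps^{-4}+d^{(q-1)/2}\,\mathrm{poly}(1/\eps)\big)
\]
noisy samples, and the first term is optimal in both $d$ and $\eps$. In contrast,
order $d^q$ samples are necessary if the upper bound is removed or the features
are fixed in advance. At every fixed temperature, the tilted policy of the fitted
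reward attains the minimax KL-regularized regret
$\widetilde\Theta(\sqrt{d^{q/2}/n})$ for $d^{q/2}\le n\le d^{q/2+c_q}$. The
results require no index structure, sum-of-squares representation, or coverage
condition.
\end{abstract}

\section{Introduction}

KL-regularized policy optimization turns a reward $r$ into the policy
\[
  \pi_\beta(dx)\propto e^{r(x)/\beta}\pref(dx),
\]
where $\pref$ is a reference policy and $\beta$ is a temperature. In practice the
reward is learned from data, and in high dimension the cost of learning it
depends on whether useful features can be found.

Higuchi et al.\ \cite{source} analyzed this pipeline for
$\pref=\mathcal N(0,I_d)$ and $r^*(x)=\sigma^*(\ip{\theta^*}{x})$, where
$\sigma^*$ is an upper-bounded polynomial. They showed that a reward-weighted
network recovers $\theta^*$, and they bounded the value lost by the resulting
policy. Their two assumptions have separate roles. The hidden direction makes the
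reward learnable, while the upper bound prevents a policy from collecting
unlimited reward. The upper bound is natural for any reward that is meant to be
optimized. The hidden direction is much harder to justify, and they ask for an
analysis of richer rewards.

We keep the upper bound and remove the index assumption entirely. The remaining
class contains $-(p(x)-1)^2$ for every polynomial $p$ of degree $q/2$, up to
scaling, so it cannot be learned from fewer than order $d^{q/2}$ samples. It also
has nonempty interior in a space of dimension of order $d^q$, and for $q\ge4$ most
of its members have no sum-of-squares certificate \cite{blekherman}. We show that
the smaller exponent is the correct one.

The reason comes from policy optimization. Consider a policy that moves each
sample from $x$ to $x+tv(x)$, where the polynomial field $v$ follows some
component of the reward. Its value initially grows linearly in $t$. Since the
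reward is bounded above, terms of order $t^2$ or higher must stop this growth.
These terms couple at least two copies of $v$ to a reward of degree $q$, so one
copy is coupled through degree at most $q/2$. Hence every sizable component of
the reward involves a feature of degree at most $q/2$. We turn this observation
into three results.

\begin{itemize}[leftmargin=*]
\item \textbf{Features from Upper-Boundedness.}
Every upper-bounded polynomial reward is $\eps$-close to a model built on
$\mathrm{poly}(1/\eps)$ features of half its degree, uniformly in the dimension
(Theorem~\ref{thm:structure} and Corollary~\ref{cor:structure}). Equivalently,
this is a structure theorem for all nonnegative polynomials on Gaussian space.

\item \textbf{Polynomial-Time Recovery at the Optimal Rate.}
Two spectral stages and a linear readout attain prediction error
$\widetilde O((d^{q/2}/n)^{1/4})$ for $d^{q/2}\le n\le d^{q/2+c_q}$
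(Theorem~\ref{thm:learning}). This rate is optimal even for negative sums of
squares (Theorem~\ref{thm:lower}).

\item \textbf{Minimax Regret of the Tilted Policy.}
One fitted reward gives value-gap and regret bounds at all temperatures
$\beta\le1$, with polynomial dependence on $1/\beta$ (Theorem~\ref{thm:policy}).
At fixed temperature the regret is minimax optimal up to logarithms.
\end{itemize}

\section{Related Work}

\paragraph{Reward Learning for Regularized Policies.}
Much of alignment theory takes the reward features as given \cite{zhu,foster}. The
quadratic dependence of regularized regret on reward error is known in that
literature \cite{zhao}. Higuchi et al.\ \cite{source} add feature learning, and we
use their interpolation between the true and fitted rewards to pass from
prediction error to policy value.

\paragraph{Feature Learning under Assumed Structure.}
Polynomials of a few linear features can be learned from nearly linearly many
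samples \cite{chenmeka,lee}, and the generative exponent governs general
single-index links \cite{damian}. The closest results for nonlinear features
concern targets $g(p_1,\dots,p_m)$. They treat one feature from a structured
class \cite{wang}, several balanced quadratic features \cite{fu}, or random
features \cite{tabanelli}, under nondegeneracy conditions on $g$. All of these
works assume that a representation exists, whereas we derive one. Our spectral
subroutine is tensor unfolding \cite{richard} with the diagonal terms removed, in
the spirit of \cite{leap,joshi}.

\paragraph{Bounded and Nonnegative Polynomials.}
Low-degree polynomials that are bounded on both sides on the Boolean cube are
close to juntas \cite{dfko} and can be learned from logarithmically many samples
\cite{ei}. A one-sided bound allows dense features and is much weaker. If $1-r^*$
is a sum of squares, then it has a Gram matrix of bounded trace, and the exponent
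$1/4$ is the familiar slow rate for nuclear-norm estimation \cite{rohde}. This
explains the case $q=2$, but for $q\ge4$ it covers a vanishing fraction of the
class by volume \cite{blekherman}.

\paragraph{Regularity of Gaussian Polynomials.}
General polynomials can be decomposed into well-behaved, often nearly Gaussian,
inner polynomials \cite{kane,deservedio,hmp,jones}. These inner polynomials may
have the full degree $q$. We need degree $q/2$, polynomially many features, and a
sharp error bound, and we argue directly. Our choice of scales from the highest
degree downward resembles relative regularization in algebra \cite{lampert}. We
also borrow the input--output ordering of graphs from \cite{mingo} and the
Weinberg--van Winter expansion from $N$-body spectral theory \cite{reedsimon}.

\section{Problem Setup}
\label{sec:setup}

Let $\pref=\mathcal N(0,I_d)$ and write $\|f\|_p$ for the $L^p$ norm under $\pref$.
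An upper-bounded polynomial has even degree, so we fix $q=2s$ with $s\ge1$. The
constants $c,C>0$ depend only on $q$ and may change between lines. The notation
$\widetilde O$ hides such constants and powers of logarithms. The reward class is
\[
  \mathcal C_{d,q}
  :=\Big\{r:\ r\text{ is a polynomial on }\R^d,\ \deg r\le q,\
  \sup_x r(x)\le1,\ \|r\|_2\le1\Big\}.
\]
The norm condition only fixes a scale. If $\Lambda:=\sup r-\E r$ is finite and
positive, then hypercontractivity gives
$\|\sup r-r\|_2\le3^q\|\sup r-r\|_1=3^q\Lambda$, so
$(r-\E r)/(3^q\Lambda)\in\mathcal C_{d,q}$. Errors are therefore measured in units
of the largest improvement that any policy can make over the reference.

The learner receives independent samples
\[
  y=r^*(x)+\zeta,\qquad x\sim\pref,\qquad r^*\in\mathcal C_{d,q},
\]
where $\E[\zeta\mid x]=0$ and $(\E|\zeta|^p)^{1/p}\le\sqrt p$ for all $p\ge2$. This
allows standard Gaussian noise and uniform noise on $[-1,1]$. Running times count
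real arithmetic operations and exact eigendecompositions.

We call the indices of a tensor its \emph{legs} and write $\|T\|$ for the Frobenius
norm. If $u$ and $w$ live on disjoint sets of legs, then $u\otimes w$ lives on their
union. For $T\in(\R^d)^{\otimes k}$ and $I\subseteq[k]$, set
\[
  \|T\|_I:=\sup\{\ip{T}{u\otimes w}:\ u\text{ on }I,\ w\text{ on }I^c,\
  \|u\|,\|w\|\le1\},
  \qquad
  \|T\|_{\fl}:=\max_{\emptyset\ne I\ne[k]}\|T\|_I .
\]
Thus $\|T\|_I$ is the operator norm of a flattening of $T$. For symmetric $F$, the
tensor $T\otimes_IF$ contracts the legs $I$ of $T$ with $|I|$ legs of $F$. We write
$F[u]$ when all legs of $u$ are contracted.

Let $\mathrm{He}_k(x)$ be the probabilists' Hermite tensor and put
$\h_k(T):=\ip{T}{\mathrm{He}_k(x)}$, so that $\|\h_k(T)\|_2\le\sqrt{k!}\,\|T\|$. The
reward expands as
\[
  r^*=\sum_{k=0}^q\h_k(F_k),\qquad
  F_k=\frac1{k!}\E[y\,\mathrm{He}_k(x)],\qquad \|F_k\|\le1 .
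\]
A \emph{feature system} is a tuple $V=(V_1,\dots,V_s)$ in which $V_j$ is a space of
symmetric tensors of order $j$. Each $v\in V_j$ represents the feature $\h_j(v)$,
and $\dim V:=\sum_j\dim V_j$. The student model is the linear space
\[
  \mathcal F(V):=\operatorname{span}\Big(\{1\}\cup
  \big\{\h_k(v_1\otimes\cdots\otimes v_m):\ v_i\in V_{j_i},\
  k=j_1+\dots+j_m\le q\big\}\Big).
\]
Its generators are the Wick products of the features, that is, the top-degree
Hermite components of their ordinary products. If only $V_1$ is nonzero, then
$\mathcal F(V)$ is the usual polynomial multi-index model.

\section{Half-Degree Feature Recovery}
\label{sec:recovery}

The upper bound on the reward enters the structure theory through two
inequalities. Both are proved in Appendix~\ref{app:perturbation} by evaluating
$r^*$ under a suitable policy.

\begin{lemma}[Moment perturbation]
\label{lem:moment}
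Every tensor $T$ of order $q$ satisfies $\ip{F_q}{T}\le C\|T\|_{\fl}$.
\end{lemma}

\begin{lemma}[Shift perturbation]
\label{lem:shift}
Let $1\le\ell\le k\le q$, let $\delta\in(0,1)$ and $\eta>0$, and let $T$ have order
$k$ and $\|T\|\le1$. Suppose that every $I\subseteq[k]$ containing $\ell$ satisfies
\[
  \|T\|_I\le\eta\quad\text{if }|I|<s,
  \qquad
  \|T\otimes_IF_q\|\le\delta\|T\|+\eta\quad\text{if }|I|=s .
\]
Then $\ip{F_k}{T}\le\frac12\|T\|^2+C(\delta+\eta\delta^{1-q})$.
\end{lemma}

We will apply these inequalities to the part of the reward that the recovered
features leave unexplained. Recovery is measured as follows.

\begin{definition}[Capture]
A space $V_j$ of order-$j$ tensors \emph{$\delta$-captures} a symmetric tensor $F$ of
order at least $j$ if $\|F[u]\|\le\delta\|u\|$ for all $u\perp V_j$.
\end{definition}

If $\|F\|\le1$, then the singular vectors of its flattening with singular value
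above $\delta$ span such a space, of dimension at most $\delta^{-2}$. A captured
feature may itself contain products of features of lower degree. The next
operation extracts those factors and uses no data.

\begin{definition}[Closure]
\label{def:closure}
Let $V$ be a feature system, let $\Pi_j$ be the orthogonal projection onto $V_j$,
and let $M\ge1$. Write $\tr_{j\to i}$ for the partial trace over $j-i$ legs. For
$i=s,s-1,\dots,1$, define
\begin{equation}
\label{eq:A}
  A_i:=M^2\Big(\Pi_i+\sum_{i<j\le s}(1+\|A_j\|_{\op})\tr_{j\to i}A_j\Big).
\end{equation}
The \emph{size} of the closure is $\alpha:=M+\sum_j\tr A_j$. The feature system
$\Cl(V,M)$ has as its $j$-th space the span of the eigenvectors of $A_j$ with
eigenvalue above $\alpha^{-2q^2-2}$.
\end{definition}

Each $A_j$ is positive semidefinite, and its range consists of symmetric tensors.
Taking traces in \eqref{eq:A} gives
\begin{equation}
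\label{eq:size}
  \alpha+\dim\Cl(V,M)\le C(M+\dim V)^C .
\end{equation}
Feature recovery at level $\delta\in(0,1)$ has two stages.
\begin{itemize}[leftmargin=*]
\item \textbf{Coarse stage.}
Find $V$ such that $V_j$ $\delta$-captures $F_q$ for every $j\le s$. Put
$M:=\delta^{-q}$ and $U:=\Cl(V,M)$. Let $\alpha$ be the size of this closure, and let
$\mathcal Z$ be the union of the orthonormal eigenbases of $U_1,\dots,U_s$.

\item \textbf{Fine stage.}
Put $M':=M\alpha$. Find $V'$ with $V'_j\supseteq V_j+U_j$ for all $j\le s$, such that
for $j<s$ the space $V'_j$ $(1/M')$-captures $F_j,\dots,F_{q-1}$ and every $F_q[z]$
with $z\in\mathcal Z$. Output $W:=\Cl(V',M')$.
\end{itemize}
The fine stage demands high precision, but only for tensors of order below $q$
and features of degree below $s$. This makes it cheaper by a factor $\sqrt d$.

\begin{theorem}[Half-degree approximation]
\label{thm:structure}
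For every $r^*\in\mathcal C_{d,q}$ and $\delta\in(0,1)$, any output $W$ of the two
stages satisfies
\[
  \dist_{L^2}\big(r^*,\mathcal F(W)\big)\le C\sqrt\delta .
\]
\end{theorem}

The proof is in Appendices~\ref{app:damping} and~\ref{app:structure}. Taking exact
singular spaces and $\delta=c\eps^2$, and using \eqref{eq:size}, gives a statement
that involves no data.

\begin{corollary}[Few features suffice]
\label{cor:structure}
For every $r^*\in\mathcal C_{d,q}$ and $\eps\in(0,1)$, there is a system $W$ of at most
$C\eps^{-C}$ features, each of degree at most $q/2$, such that
$\dist_{L^2}(r^*,\mathcal F(W))\le\eps$.
\end{corollary}

Appendix~\ref{app:estimation} implements both stages from samples and fits the
readout.

\begin{theorem}[Learning an arbitrary upper-bounded reward]
\label{thm:learning}
For $\eps,\delta_0\in(0,1)$, there is an algorithm that uses
\[
  n=\widetilde O\Big(\big(d^{q/2}\eps^{-4}+d^{(q-1)/2}\eps^{-C}\big)\log(2/\delta_0)\Big)
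\]
samples and $(nd)^{C}$ time, and that for every $r^*\in\mathcal C_{d,q}$ returns a
polynomial $\widehat r$ of degree at most $q$ with $\|\widehat r-r^*\|_2\le\eps$, with
probability at least $1-\delta_0$. In particular, there is $c_q\in(0,1)$ such that,
for fixed $\delta_0$ and $d^{q/2}\le n\le d^{q/2+c_q}$,
\[
  \|\widehat r-r^*\|_2=\widetilde O\big((d^{q/2}/n)^{1/4}\big).
\]
\end{theorem}

\section{Tilted-Policy Value and Minimax Regret}
\label{sec:policy}

\subsection{Upper bounds after feature recovery}

Let $J_\beta(\pi):=\E_\pi r^*-\beta\KL(\pi\|\pref)$, whose maximizer is
$\pi_\beta\propto e^{r^*/\beta}\pref$. We evaluate a policy by its value gap and its
regularized regret,
\[
  \Gap_\beta(\pi):=\E_{\pi_\beta}r^*-\E_\pi r^*,
  \qquad
  \Reg_\beta(\pi):=J_\beta(\pi_\beta)-J_\beta(\pi)=\beta\KL(\pi\|\pi_\beta).
\]
The fitted reward is capped at the known upper bound before deployment:
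$\widehat\pi_\beta\propto e^{\min\{\widehat r,1\}/\beta}\pref$.

\begin{theorem}[Value gap and regret]
\label{thm:policy}
On the event of Theorem~\ref{thm:learning}, simultaneously for all $\beta\in(0,1]$,
\[
  |\Gap_\beta(\widehat\pi_\beta)|\le C\beta^{-q-1}\eps,
  \qquad
  \Reg_\beta(\widehat\pi_\beta)\le C\beta^{-q-1}\eps^2 .
\]
Rejection sampling draws from $\widehat\pi_\beta$ using at most $e^{3/\beta}$
reference proposals in expectation.
\end{theorem}

\subsection{Matching lower bounds}

In this subsection the noise is standard Gaussian and independent of $x$, and $d$
is sufficiently large in terms of $q$.

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
Let $d^{q/2}\le n\le d^{q/2+1}$ and $\beta\in(0,1]$. For every estimator $\widehat r$,
some $r^*\in\mathcal C_{d,q}$ gives $\|\widehat r-r^*\|_2\ge c(d^{q/2}/n)^{1/4}$ with
probability at least $1/2$. For every learned policy $\widehat\pi$, some
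$r^*\in\mathcal C_{d,q}$ gives
$\Reg_\beta(\widehat\pi)\ge c_{q,\beta}(d^{q/2}/n)^{1/2}$ with probability at least
$1/2$. In both cases $-r^*$ can be taken to be a sum of squares.
\end{theorem}

Together, Theorems~\ref{thm:learning}, \ref{thm:policy} and~\ref{thm:lower} show that
the minimax regret at fixed temperature is $\widetilde\Theta(\sqrt{d^{q/2}/n})$ for
$d^{q/2}\le n\le d^{q/2+c_q}$, and that it is attained in polynomial time. The next
result shows that the upper bound on the reward, the learning of features, and a
restriction on $n$ are each needed.

\begin{proposition}[Necessity of the conditions]
\label{prop:necessity}
Let $K=\binom dq$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Without the condition $\sup r\le1$, every estimator with $n\le K/16$ has error
at least $1/2$ on some reward, with probability at least $1/2$.
\item There are $K$ rewards in $\mathcal C_{d,q}$ whose average squared distance to
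any linear space of dimension at most $K/2$ is at least $c$. Hence kernel methods
need order $d^q$ samples.
\item Every estimator with $n\le Kd/16$ has error at least $cd^{-1/2}$ on some reward
in $\mathcal C_{d,q}$, with probability at least $2/5$. Hence, for $q\ge4$, the rate
$(d^{q/2}/n)^{1/4}$ cannot hold for all $n$.
\end{enumerate}
\end{proposition}

The proofs for this section are in Appendices~\ref{app:policy} and~\ref{app:lower}.

\section{Conclusion and Discussion}

For polynomial rewards under a Gaussian reference, a ceiling on the achievable
value is enough to produce learnable features. It halves the exponent of the
sample complexity, and over a polynomial range of sample sizes it makes the whole
class as easy to learn as its sum-of-squares members.

The result has several limits. The algorithm is spectral, and we do not show that
gradient training of a network finds the same features. The guarantee is
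worst-case, so for a reward known to be single-index, the nearly linear dependence
on $d$ in \cite{source} is better when $q\ge4$. The exponent $C$ in the lower-order
term grows rapidly with $q$, which makes $c_q$ small. We do not claim optimality in
$\beta$ or for the unregularized value gap. The minimax rate at larger sample sizes
and the extension to non-Gaussian references remain open.

\appendix

\section{Policy perturbations of an upper-bounded reward}
\label{app:perturbation}

A \emph{network} is a collection of tensors in which some legs are paired and
summed over, and no two legs of the same tensor are paired. Unpaired legs are
\emph{free}. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Hypercontractivity} \cite{janson}. A polynomial $g$ of degree $k$ satisfies
$\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$.
\item \emph{Diagram formula} \cite{janson,peccati}. The moment $\E\prod_i\h_{k_i}(T_i)$
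is the sum of all networks on the tensors $T_i$ that have no free legs. The joint
cumulant is the sum of the connected ones.
\item The Frobenius norm of a network is at most the product of the Frobenius norms
of its tensors. To see this, add the tensors one at a time and apply
Cauchy--Schwarz over all shared legs.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We construct a policy that changes only the $q$-th moment of the reference. For
symmetric tensors $T_2,\dots,T_q$ of orders $2,\dots,q$, define the centered random
vector
\[
  X_i:=x_i+\sum_{k=2}^q\h_{k-1}(T_k[e_i]),\qquad i\in[d].
\]
By (F2), its cumulant tensor $\kappa_m$, for $2\le m\le q$, is a sum of at most $C$
connected networks on $m$ vertices. Each vertex has exactly one free leg and
carries either the matrix $I_d$ or some $T_k$.

We claim that the $\|\cdot\|_{\fl}$ norm of such a network is at most the product of
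the $\|\cdot\|_{\fl}$ norms of its vertices. A nontrivial flattening divides the free
legs, and hence the vertices, into nonempty sets of inputs and outputs. List the
inputs by decreasing graph distance from the set of outputs. Then list the outputs
by increasing distance from the set of inputs, and orient all edges forward in the
list. By connectedness, each input has a later neighbor and each output has an
earlier neighbor. Counting its free leg, each vertex therefore has both an
incoming and an outgoing leg. The flattening of the network is thus a composition
of nontrivial flattenings of its vertices, each tensored with an identity. This
proves the claim.

An identity vertex has only one paired leg. Hence the only network containing no
$T_k$ is $I_d$, for $m=2$. The networks containing exactly one $T_k$ are the $m!$
stars centered at $T_m$. Since $\|I_d\|_{\fl}=1$, we obtain
\[
  \kappa_m=\mathbf 1_{\{m=2\}}I_d+m!\,T_m+Q_m(T_2,\dots,T_q),
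\]
where $Q_m$ is continuous and symmetric-valued, and $\|Q_m\|_{\fl}\le C_0\rho^2$
whenever $\max_k\|T_k\|_{\fl}\le\rho\le1$. Here $C_0\ge1$ depends only on $q$.

Set $\rho=1/C_0$, and let $G$ be symmetric of order $q$ with $\|G\|_{\fl}\le\rho$. The map
\[
  (T_m)_{m=2}^q\longmapsto
  \big((\mathbf 1_{\{m=q\}}G-Q_m)/m!\big)_{m=2}^q
\]
sends the compact convex set $\{\max_k\|T_k\|_{\fl}\le\rho\}$ into itself, so it has a
fixed point by Brouwer's theorem. At this point $X$ has the standard Gaussian
moments up to order $q-1$, and $\E X^{\otimes q}=\E x^{\otimes q}+G$. The leading
homogeneous part of $r^*$ is $\ip{F_q}{x^{\otimes q}}$, so
\[
  \ip{F_q}{G}=\E r^*(X)-\E r^*(x)\le2 .
\]
Take $G$ to be the symmetrization of $\rho T/\|T\|_{\fl}$. Symmetrization does not
increase $\|\cdot\|_{\fl}$ or change the inner product with $F_q$, so
$\ip{F_q}{T}\le2C_0\|T\|_{\fl}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
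Let $T^{(i)}$ be $T$ with leg $\ell$ fixed to $i$, and set $v_i(x):=\h_{k-1}(T^{(i)})$.
For every $t$,
\[
  1\ge\E r^*(x+tv(x))=\sum_{j=0}^qa_jt^j,
  \qquad
  a_j=\frac1{j!}\E\ip{\nabla^jr^*}{v^{\otimes j}} .
\]
We have $a_0\ge-1$. The identity $\partial_i\h_m(F_m)=m\,\h_{m-1}(F_m[e_i])$ gives
$a_1=k!\ip{F_k}{T}$.

For $j\ge2$, the same identity and (F2) write $a_j$ as a combination of at most $C$
networks without free legs, with coefficients at most $C$. Each network consists of
one tensor $F_m$ with $m\le q$, and of $j$ copies of $T$. Leg $\ell$ of every copy is
paired with $F_m$. There are two cases.

Suppose that some copy shares a set $I$ of fewer than $s$ legs with $F_m$. Contract
all the other copies into one tensor, which has norm at most $1$ by (F3). The
network is then the trace of a product of three matrices, and
$|\tr(XYZ)|\le\|X\|_{\op}\|Y\|\|Z\|$ bounds it by $\|T\|_I\le\eta$.

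Otherwise $js\le m\le2s$. Then $j=2$ and $m=q$, and each copy shares exactly $s$ legs
with $F_q$. The network is at most $\|T\otimes_IF_q\|\,\|T\|\le\delta\|T\|^2+\eta$ in
absolute value.

It follows that, for $t\ge1$,
\[
  k!\ip{F_k}{T}\le2/t+C_1t\delta\|T\|^2+C_1t^{q-1}\eta .
\]
If $2C_1\delta\le1$, choose $t=1/(2C_1\delta)$. If $2C_1\delta>1$, the claim follows
from $\ip{F_k}{T}\le1$.
\end{proof}

\section{Damping the recovered features}
\label{app:damping}

Projections onto features on overlapping sets of legs need not commute. Removing
them orthogonally therefore gives no direct control of the flattening norms of the
residual. We remove them with a semigroup instead.

Fix $V$ and $M$, with $A_j$ and $\alpha$ as in Definition~\ref{def:closure}, and put
$U=\Cl(V,M)$. For a set $I$ of legs, let $A_I$ and $\Pi_I$ act as $A_{|I|}$ and
$\Pi_{|I|}$ on $I$ and as the identity elsewhere. For $L\subseteq[q]$ and a leg $\ell$,
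define operators on tensors with legs $L$ by
\[
  H_L:=\sum_{I\subseteq L,\ 1\le|I|\le s}A_I,
  \qquad
  H_L^\ell:=\sum_{\ell\in I\subseteq L,\ |I|\le s}A_I,
  \qquad
  S_L:=e^{-H_L},\qquad S_L^\ell:=e^{-H_L^\ell}.
\]
Both exponentials are symmetric with spectrum in $[0,1]$. We call $S_L^\ell$
\emph{rooted}, and note that it is the identity if $\ell\notin L$. Let
$\mathcal P_k(U)$ be the span of all products $\bigotimes_Bu_B$, where $B$ runs over
the blocks of a partition of $[k]$ into sets of size at most $s$, and
$u_B\in U_{|B|}$.

\begin{lemma}[Properties of the damping operators]
\label{lem:damping}
Parts (a) and (b) hold for both the unrooted and the rooted family.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $A_I$ is a summand of $H_L$, then
$\|\Pi_IS_L\|_{\op}=\|S_L\Pi_I\|_{\op}\le1/M$.
\item If $L=B\sqcup B'$, and $u,w$ are tensors on $B,B'$ of norm at most $1$, then
\[
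  \|S_L(u\otimes w)-S_Bu\otimes S_{B'}w\|\le C/M .
\]
\item If $T$ has order $1\le k\le q$ and $\|T\|\le1$, then
$(1-S_{[k]}^1)\cdots(1-S_{[k]}^k)T$ is within $C/M$ of $\mathcal P_k(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $M^2\Pi_I\preceq H_L$ and $\lambda e^{-2\lambda}\le1$ for $\lambda\ge0$,
\[
  M^2\|\Pi_IS_Lu\|^2\le\ip{S_Lu}{H_LS_Lu}\le\|u\|^2 .
\]

(b) Suppose that $I$ meets both $B$ and $B'$, and put $j=|I|$ and $i=|I\cap B|$. Then
\begin{equation}
\label{eq:partial}
  \ip{u\otimes w}{A_I(u\otimes w)}
  \le\|w\|^2\,\ip{u}{(\tr_{j\to i}A_j)_{I\cap B}\,u}.
\end{equation}
By linearity it suffices to check this for $A_j=zz^\top$. The left side is then the
squared norm of the network on $u,z,w$. By (F3) it is at most
$\|w\|^2\|u\otimes_{I\cap B}z\|^2$, which is the right side.

Put $u_t=e^{-tH_B}u$ and $w_t=e^{-tH_{B'}}w$. Differentiating
$e^{-(1-t)H_L}(u_t\otimes w_t)$ in $t$ gives
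\[
  \|S_L(u\otimes w)-u_1\otimes w_1\|
  \le\sum_I\int_0^1\|A_I(u_t\otimes w_t)\|\,dt ,
\]
where the sum runs over the summands of $H_L$ that meet both $B$ and $B'$. In the
rooted case we may assume $\ell\in B$. In both cases $A_{I\cap B}$ is then a summand
of $H_B$, so \eqref{eq:partial} and \eqref{eq:A} give
\[
  \|A_I(u_t\otimes w_t)\|^2
  \le\|A_j\|_{\op}\ip{u_t}{(\tr_{j\to i}A_j)_{I\cap B}\,u_t}
  \le M^{-2}\ip{u_t}{H_Bu_t}.
\]
Since $\int_0^1\ip{u_t}{H_Bu_t}\,dt=\frac12(\|u\|^2-\|u_1\|^2)\le1$, each integral is at
most $1/M$.

(c) \emph{Expansion into words.} For $B\subseteq[k]$ and $t\le1$, Duhamel's formula reads
\[
  e^{-tH^\ell_{[k]}}=e^{-tH^\ell_B}
  -\sum_{I\not\subseteq B}\int_0^te^{-t'H^\ell_B}A_I\,e^{-(t-t')H^\ell_{[k]}}\,dt',
\]
where $I$ runs over summands of $H^\ell_{[k]}$. Start with $B=\emptyset$. In the term
indexed by $I$, expand the last exponential again with $B\cup I$ in place of $B$. The
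set grows at each step, so the process stops after at most $k$ steps. The first
term, the identity, cancels in $1-S^\ell_{[k]}$, and every other term begins with an
$A_I$ such that $\ell\in I$. Multiplying over $\ell$, we write the operator in (c) as a
signed mixture, of total mass at most $C$, of words
\[
  X=A_{I_1}K_1A_{I_2}K_2\cdots A_{I_m}K_m,\qquad m\le k^2 .
\]
Here $K_p$ has operator norm at most $1$ and acts only on
$L_p:=I_1\cup\dots\cup I_p$, and $L_m=[k]$.

\emph{Nuclear norms of prefixes.} Let $X_p=A_{I_1}K_1\cdots A_{I_p}K_p$, regarded as an
operator on the legs $L_p$ alone, with $X_0=1$ and $L_0=\emptyset$. We claim that its
nuclear norm is at most $\alpha^p$. Put $B_p:=I_p\setminus L_{p-1}$. For unit tensors
$a,b$ on $L_{p-1}$ and $z$ on $I_p$,
\[
  (ab^\top\otimes1)(1\otimes zz^\top)=(a\otimes1)\,N\,(1\otimes z^\top),
  \qquad N:=(b^\top\otimes1)(1\otimes z).
\]
The map $N$ goes from the legs $L_{p-1}\setminus I_p$ to the legs $B_p$. It is the
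product of a flattening of $z$ and a flattening of $b$, so its nuclear norm is at
most $\|z\|\|b\|=1$. The outer factors have operator norm $1$. Expanding $X_{p-1}$ and
$A_{I_p}$ into rank-one terms proves the claim by induction.

\emph{Localization.} For $B_p\ne\emptyset$, let $P_p$ project onto $U_{|B_p|}$ on the legs
$B_p$. Let $b$ be a unit tensor on $L_{p-1}$, and let $w\perp U_{|B_p|}$ be a unit tensor
on $B_p$. By \eqref{eq:partial} and \eqref{eq:A}, or directly if $B_p=I_p$,
\[
  \|A_{I_p}(b\otimes w)\|^2\le\alpha\ip{w}{A_{|B_p|}w}\le\alpha\cdot\alpha^{-2q^2-2}.
\]
Hence $\|(ab^\top\otimes(1-P_p))A_{I_p}\|_{\op}\le\alpha^{1/2}\alpha^{-q^2-1}$ for all unit
$a,b$. The operators $P_p$ and $X_{p-1}$ act on disjoint legs. Expanding $X_{p-1}$ into
rank-one terms, and bounding the later factors in operator norm, gives
\[
  \|(1-P_p)X\|_{\op}
  \le\alpha^{p-1}\cdot\alpha^{1/2}\alpha^{-q^2-1}\cdot\alpha^{m-p}
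  \le1/\alpha\le1/M .
\]
The nonempty sets $B_p$ partition $[k]$. The projections $P_p$ therefore commute, and
their product has range in $\mathcal P_k(U)$. Thus $XT$ is within $k/M$ of
$\mathcal P_k(U)$, and integrating over the mixture proves (c).
\end{proof}

\section{Proof of the half-degree approximation}
\label{app:structure}

If $V_j$ $\delta$-captures $F$ and $\|F\|\le1$, then splitting
$T=\Pi_IT+(1-\Pi_I)T$ gives
\begin{equation}
\label{eq:capture}
  \|T\otimes_IF\|\le\|\Pi_IT\|+\delta\|T\|\qquad\text{whenever }|I|=j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $S_L$ be the unrooted operators of the coarse pair $(V,M)$, and put $S=S_{[q]}$.
Let $R_L^\ell$ be the rooted operators of the fine pair $(V',M')$. Write $\Pi_I$ for the
projections of $V$. Recall that $1/M'\le1/M=\delta^q$. Below, $u$ and $w$ are unit
tensors on $I$ and $I^c$, and (a)--(c) refer to Lemma~\ref{lem:damping}.

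\emph{Step 1: the coarse residual.} Let $1\le|I|\le s$. By (b), \eqref{eq:capture} and (a),
\[
  \ip{SF_q}{u\otimes w}=\ip{F_q}{S(u\otimes w)}
  \le\|F_q[S_Iu]\|+C/M\le\delta+C/M .
\]
Every flattening of a tensor of order $2s$ has a side with at most $s$ legs, so
$\|SF_q\|_{\fl}\le C\delta$. Since $S^2\preceq S$, Lemma~\ref{lem:moment} gives
\begin{equation}
\label{eq:coarse}
  \|SF_q\|^2\le\ip{F_q}{SF_q}\le C\delta .
\end{equation}
The next two steps prove that
\begin{equation}
\label{eq:leg}
  \|R^\ell_{[k]}F_k\|\le C\sqrt\delta\qquad\text{for all }1\le\ell\le k\le q .
\end{equation}

\emph{Step 2: orders $k<q$.} Put $T=R^\ell_{[k]}F_k$, and let $\ell\in I\subseteq[k]$. If
$|I|<s$, then (b), the fine capture of $F_k$, and (a) give
\[
  \ip{T}{u\otimes w}\le\|F_k[R_I^\ell u]\|+C/M'\le C/M' .
\]
If $|I|=s$, then $V_s\subseteq V_s'$ and (a) give $\|\Pi_IT\|\le1/M'$. By
\eqref{eq:capture}, $\|T\otimes_IF_q\|\le\delta\|T\|+1/M'$. Lemma~\ref{lem:shift} applies
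with $\eta=C\delta^q$ and yields
\[
  \|T\|^2\le\ip{F_k}{T}\le\tfrac12\|T\|^2+C\delta .
\]

\emph{Step 3: order $q$.} Put $R=R^\ell_{[q]}$, $\tau=\|RF_q\|$ and $T=(1-S)RF_q$. Then
$\|T\|\le\tau\le1$, and \eqref{eq:coarse} gives
\begin{equation}
\label{eq:correlation}
  \ip{F_q}{T}=\ip{F_q}{RF_q}-\ip{SF_q}{RF_q}\ge\tau^2-C\sqrt\delta\,\tau .
\end{equation}
We check the hypotheses of Lemma~\ref{lem:shift}. Let $\ell\in I$. If $|I|=s$, then (a) gives
\[
  \|\Pi_IT\|\le\|\Pi_IR\|_{\op}+\|\Pi_IS\|_{\op}\le2/M,
\]
so $\|T\otimes_IF_q\|\le\delta\|T\|+2/M$.

Now let $|I|<s$. We must bound
$\ip{T}{u\otimes w}=\ip{F_q}{R(1-S)(u\otimes w)}$. By (b), the tensor
$(1-S)(u\otimes w)$ is within $C/M$ of
\[
  (1-S_I)u\otimes w+S_Iu\otimes(1-S_{I^c})w .
\]
For any $L$ we have $1-S_L=\sum_JA_JK$, where $J$ runs over the summands of $H_L$ and
$K=\int_0^1e^{-tH_L}dt$ has norm at most $1$. Expand each $A_J$ in its eigenbasis. The
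eigenvectors outside $\mathcal Z$ contribute an operator of norm at most $1/M$.
Therefore $(1-S)(u\otimes w)$ is within $C/M$ of a linear combination, with total
coefficient mass at most $C\alpha$, of tensors
\[
  z\otimes u'\otimes w' .
\]
Here $z\in\mathcal Z$ lives on a set $J$ contained in $I$ or in $I^c$. The tensors $u'$
and $w'$ live on $I\setminus J$ and $I^c\setminus J$ and have norm at most $1$.

If $\ell\in J$, then $\|R(z\otimes u'\otimes w')\|\le1/M'$ by (a), because
$z\in V'_{|J|}$. If $\ell\notin J$, then $\ell\in I\setminus J$, and (b), the fine capture
of $F_q[z]$, and (a) give
\[
  |\ip{F_q}{R(z\otimes u'\otimes w')}|
  \le\big\|F_q[z]\,[R^\ell_{I\setminus J}u']\big\|+C/M'\le C/M' .
\]
Summing these bounds gives $\|T\|_I\le C/M+C\alpha/M'\le C/M$.

Lemma~\ref{lem:shift} now applies with $\eta=C\delta^q$. With \eqref{eq:correlation} it
gives $\tau^2-C\sqrt\delta\,\tau\le\frac12\tau^2+C\delta$. Hence $\tau\le C\sqrt\delta$,
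which completes the proof of \eqref{eq:leg}.

\emph{Step 4: combining the legs.} Each $1-R^\ell_{[k]}$ has norm at most $1$, so
telescoping gives
\[
  \big\|F_k-(1-R^1_{[k]})\cdots(1-R^k_{[k]})F_k\big\|
  \le\sum_{\ell=1}^k\|R^\ell_{[k]}F_k\|\le C\sqrt\delta .
\]
By (c) for the fine pair, $F_k$ is within $C\sqrt\delta$ of $\mathcal P_k(W)$. The map
$\h_k$ is invariant under permutations of legs, so it sends $\mathcal P_k(W)$ into
$\mathcal F(W)$. Its norm is at most $\sqrt{k!}$. Summing over $1\le k\le q$ proves the
theorem, since $\mathcal F(W)$ contains the constants.
\end{proof}

\section{Spectral recovery and readout fitting}
\label{app:estimation}

We use the following inequality \cite[Theorem I]{tropp}. If $Y=\sum_iY_i$ is a sum of
independent centered $d_1\times d_2$ random matrices and
$\lambda=4(1+2\lceil\log(d_1+d_2)\rceil)$, then
\begin{equation}
\label{eq:tropp}
  (\E\|Y\|_{\op}^2)^{1/2}
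  \le\sqrt{\lambda\max\{\|\E YY^\top\|_{\op},\|\E Y^\top Y\|_{\op}\}}
  +\lambda\big(\E\max_i\|Y_i\|_{\op}^2\big)^{1/2}.
\end{equation}

Let $Z$ be $y\,\mathrm{He}_k(x)/k!$ for some $k\le q$, or its contraction with a fixed
unit tensor. Flatten $Z$ to an $a\times b$ matrix with $a=d^j$, and put $F=\E Z$, so that
$\|F\|\le1$. Let $\widehat F$ and $\widehat F'$ be the means of $Z$ over two independent
batches of size $n$. Let $\widehat V$ be the span of the eigenvectors of
\[
  \widehat\Gamma:=\tfrac12\big(\widehat F\widehat F'^\top+\widehat F'\widehat F^\top\big)
\]
with eigenvalue above $\delta^2/4$. These eigenvectors are symmetric tensors, because
the columns of $Z$ are.

\begin{lemma}[Capture from samples]
\label{lem:estimation}
Let $D=a+\sqrt{ab}$ and $n\ge D$. With probability at least
$1-CD\log^{2q+2}(2nd)/(n\delta^2)$, the space $\widehat V$ $\delta$-captures $F$ and has
dimension at most $16/\delta^2$.
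\end{lemma}

\begin{proof}
By Cauchy--Schwarz and (F1), $\|\ip ZQ\|_p\le Cp^q\|Q\|$ for every fixed matrix $Q$ and
$p\ge2$. Let $B$ be a fixed matrix with $b$ rows and at most $d^q$ columns. Summing over
entries gives, for unit vectors $u$ and $w$,
\[
  \E\|B^\top Z^\top u\|^2\le C\|B\|^2,\qquad
  \E\|ZBw\|^2\le Ca\|B\|_{\op}^2,\qquad
  (\E\|ZB\|^p)^{1/p}\le Cp^q\sqrt a\,\|B\| .
\]
Put $\Delta=\widehat F-F$ and $\Delta'=\widehat F'-F$, and apply \eqref{eq:tropp} to
$\Delta B$. The first two bounds control the variance. The third, with $p=2+\log n$,
controls the maximum. Using $n\ge a$, we obtain
\begin{equation}
\label{eq:noise}
  \E\|\Delta B\|_{\op}^2\le\frac\kappa n\big(\|B\|^2+a\|B\|_{\op}^2\big),
  \qquad\kappa:=C\log^{2q+2}(2nd).
\end{equation}
Let $P$ project onto the row space of $F$, which has dimension at most $a$. Taking $B=P$
gives $\E\|\Delta P\|_{\op}^2\le2\kappa a/n$, and taking $B$ to be the identity gives
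$\E\|\Delta\|_{\op}^2\le\kappa(a+b)/n$. The same bounds hold for $\Delta'$, and
$\E\|\Delta'\|^2\le Cab/n$. Conditioning on $\Delta'$ and taking $B=\Delta'^\top$ in
\eqref{eq:noise} therefore gives
\[
  \E\|\Delta\Delta'^\top\|_{\op}^2\le C\kappa^2D^2/n^2 .
\]
By Markov's inequality, with the stated probability,
\[
  \|\Delta P\|_{\op},\ \|\Delta'P\|_{\op}\le\delta/8,
  \qquad\|\Delta\Delta'^\top\|_{\op}\le\delta^2/16 .
\]
On this event, let $u$ be a unit vector and put $\sigma=\|F^\top u\|$. Since
$F^\top u=PF^\top u$,
\[
  |\ip u{\widehat\Gamma u}-\sigma^2|\le\sigma\delta/4+\delta^2/16 .
\]
If $\sigma>\delta$, then $\ip u{\widehat\Gamma u}>\delta^2/4$, so $u$ is not orthogonal to
$\widehat V$. This proves capture. If $\sigma\le\delta/4$, then
$\ip u{\widehat\Gamma u}<\delta^2/4$, so $u\notin\widehat V$. Summing $\sigma^2$ over an
orthonormal basis of $\widehat V$ gives $\dim\widehat V\le16\|F\|^2/\delta^2$.
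\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Set $\delta=c\eps^2$, with $c$ small enough that the bound of
Theorem~\ref{thm:structure} is at most $\eps/6$. Each step uses fresh samples.

The coarse stage calls Lemma~\ref{lem:estimation} once for each $j\le s$, with $a\le d^s$
and $ab=d^q$. Hence $D\le2d^{q/2}$, and $\widetilde O(d^{q/2}\eps^{-4})$ samples give total
failure probability at most $1/30$.

If this stage succeeds, then \eqref{eq:size} bounds $|\mathcal Z|$ and $M'$ by $C\eps^{-C}$.
The fine stage makes at most $C\eps^{-C}$ calls at level $1/M'$, and $V_j'$ is the sum
of $V_j$, $U_j$ and the spaces returned at order $j$. Every call has $a\le d^{s-1}$ and
$ab\le d^{q-1}$, so $D\le2d^{(q-1)/2}$. Thus $\widetilde O(d^{(q-1)/2}\eps^{-C})$ samples give
total failure probability at most $1/30$. If any call in either stage exceeds its
dimension bound, the run stops and returns $0$.

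On success, $\dim\mathcal F(W)\le C\eps^{-C}$. Compute an orthonormal basis $(\phi_i)$ of
$\mathcal F(W)$ from the Hermite coefficients. Return
$\widehat r=\sum_i\widehat c_i\phi_i$, where $\widehat c_i$ is the mean of $y\phi_i(x)$ over
$n_3$ samples. By (F1), $\E[y^2\phi_i^2]\le C$. The expected squared distance from
$\widehat r$ to the projection of $r^*$ onto $\mathcal F(W)$ is therefore at most
$C\dim\mathcal F(W)/n_3$. With $n_3=C\eps^{-C}$, this distance is at most $\eps/6$ with
probability at least $29/30$.

One run thus has error at most $\eps/3$ with probability at least $9/10$. Make
$C\log(2/\delta_0)$ independent runs, and return one that lies within $2\eps/3$ of more
than half of them. By Hoeffding's inequality, with probability at least $1-\delta_0$
such a run exists and has error at most $\eps$. All computations are linear algebra in
dimension at most $Cd^q\eps^{-C}$.

Finally, the second term of the sample bound is at most the first when
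$\eps^{-C}\le\sqrt d$. This gives the last assertion with $c_q=2/C$, where we may take
$C\ge4$.
\end{proof}

\section{From prediction error to tilted-policy value}
\label{app:policy}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Put $g=\min\{\widehat r,1\}-r^*$. Since $r^*\le1$, we have $|g|\le|\widehat r-r^*|$
pointwise. For $t\in[0,1]$, let $r_t=r^*+tg$ and $\nu_t\propto e^{r_t/\beta}\pref$, so that
$\nu_0=\pi_\beta$ and $\nu_1=\widehat\pi_\beta$. We have $r_t\le1$ and $\E r_t\ge-2$. By
Jensen's inequality, $\E e^{(r_t-1)/\beta}\ge e^{-3/\beta}$. This proves the sampling claim
and shows that $d\nu_t/d\pref\le e^{3/\beta}$. For every polynomial $f$ of degree at most
$q$, Jensen's inequality and (F1) then give
\begin{equation}
\label{eq:transfer}
  \E_{\nu_t}f^2\le\big(\E_{\nu_t}|f|^{2/\beta}\big)^\beta
  \le e^3\|f\|_{2/\beta}^2\le C\beta^{-q}\|f\|_2^2 .
\end{equation}
Differentiating along the path gives
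\[
  \Gap_\beta(\widehat\pi_\beta)=-\frac1\beta\int_0^1\operatorname{Cov}_{\nu_t}(r^*,g)\,dt,
  \qquad
  \Reg_\beta(\widehat\pi_\beta)=\frac1\beta\int_0^1t\operatorname{Var}_{\nu_t}(g)\,dt .
\]
Both bounds follow from Cauchy--Schwarz and \eqref{eq:transfer}, applied to $f=r^*$ and
$f=\widehat r-r^*$.
\end{proof}

\section{Lower bounds}
\label{app:lower}

Let $\omega$ be uniform on $\{\pm1\}^K$ with $K\ge23$, and let the reward be $r_\omega$.
Under standard Gaussian noise, the mutual information $\mathcal I$ between $\omega$ and
the sample is at most $\frac n2\E_\omega\|r_\omega-\E_\omega r_\omega\|_2^2$. A Hamming ball of
radius $K/4$ has mass at most $e^{-K/8}$. By the distance-based Fano inequality
\cite{duchi}, an estimate lies within $K/4$ of $\omega$ with probability at most
$(\mathcal I+\log2)/(K/8)$. Consequently, if
\begin{equation}
\label{eq:fano}
  n\,\E_\omega\|r_\omega-\E_\omega r_\omega\|_2^2\le K/16,
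\end{equation}
then every estimate of $\omega$ errs in more than $K/4$ coordinates with probability at
least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of the polynomials of degree at most $s$
in the last $\lceil d/2\rceil$ coordinates, so $cd^s\le D\le Cd^s$. Put
$m=\lceil4\sqrt{n/D}\,\rceil$, which is at most $d/2$ for large $d$. Let $K=mD$ and
$c_0=1/(2\cdot3^s)$, and define
\[
  p_i=\frac1{\sqrt D}\sum_{a=1}^D\omega_{ia}\phi_a,
  \qquad
  r_\omega=-\frac{c_0}m\sum_{i=1}^m(x_i-p_i)^2 .
\]
By (F1), $\|c_0(x_i-p_i)^2\|_2\le1$, so $r_\omega\in\mathcal C_{d,q}$. The $m$ summands are
independent under the prior. Hence $\E_\omega\|r_\omega-\E_\omega r_\omega\|_2^2\le1/m$, and
\eqref{eq:fano} holds.

Suppose that $\omega$ and $\omega'$ differ in more than $K/4$ coordinates. The functions
$x_i(p_i-p_i')$ are orthogonal to each other and to every function of the last
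$\lceil d/2\rceil$ coordinates. For every constant $b$, it follows that
\begin{equation}
\label{eq:separation}
  \|r_\omega-r_{\omega'}-b\|_2^2
  \ge\frac{4c_0^2}{m^2}\sum_i\|p_i-p_i'\|_2^2\ge\frac{4c_0^2}m .
\end{equation}
Decoding $\widehat r$ to the nearest $r_{\omega'}$ shows that
$\|\widehat r-r_\omega\|_2\ge c_0/\sqrt m$ with probability at least $1/2$. Since
$m\le C\sqrt{n/d^s}$, this proves the first claim.

For the second claim, let $f_\omega$ be the density of the tilted policy of $r_\omega$
relative to $\pref$. Then $f_{\omega'}=f_\omega e^{-g/\beta}$, where $g=r_\omega-r_{\omega'}-b$
for some constant $b$. By (F1) and the Paley--Zygmund inequality, $|g|\ge\|g\|_2/2$ on a
set of reference measure at least $2\theta$, where $\theta>0$ depends only on $q$. By
Markov's inequality, $r_\omega\ge-1/\theta$ on a subset of measure at least $\theta$. On this
subset $f_\omega\ge e^{-1/(\theta\beta)}$, because $r_\omega\le0$ makes the normalizer at most
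$1$. So \eqref{eq:separation} gives
\[
  \|f_\omega-f_{\omega'}\|_1
  \ge\theta e^{-1/(\theta\beta)}\big(1-e^{-c_0/\sqrt m}\big)\ge c_{q,\beta}/\sqrt m .
\]
Decode $\widehat\pi$ to the nearest of these policies in total variation. With probability
at least $1/2$, its distance from the true tilted policy is at least
$c_{q,\beta}/(4\sqrt m)$. Pinsker's inequality then gives
$\Reg_\beta(\widehat\pi)\ge\beta c_{q,\beta}^2/(8m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
For $B\subseteq[d]$ with $|B|=q$, write $x^B=\prod_{i\in B}x_i$. These $K$ monomials are
orthonormal. Put $g_\omega=K^{-1/2}\sum_B\omega_Bx^B$. If $\omega$ and $\omega'$ differ in more
than $K/4$ coordinates, then $\|g_\omega-g_{\omega'}\|_2\ge1$.

(i) Take $r_\omega=g_\omega$. Then \eqref{eq:fano} holds for $n\le K/16$, and decoding to the
nearest reward proves the claim.

(ii) By the inequality of arithmetic and geometric means,
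$r_B=c(x^B-q^{-1}\sum_{i\in B}x_i^q)$ is nonpositive, so it lies in $\mathcal C_{d,q}$ for
small $c$. Its projection onto the span of the $K$ monomials is $cx^B$. The projection of
the given linear space has dimension at most $K/2$, so the squared distances from the
monomials to it sum to at least $K/2$. A kernel predictor lies in a space of dimension
at most $n$ that depends only on the inputs.

(iii) On any $q$ unit vectors, the symmetric multilinear form of $\sum_B\omega_Bx^B$ is a
Rademacher sum of variance at most $1$. Hoeffding's inequality and a union bound over a
$1/(2q)$-net bound the norm of this form by $C\sqrt d$ with probability at least $9/10$.
On this event $|g_\omega(x)|\le C\sqrt d\,(\|x\|^2/d)^s$ for all $x$, so
\[
  r_\omega=c\big(g_\omega/\sqrt d-C(\|x\|^2/d)^s\big)\in\mathcal C_{d,q}
\]
for small $c\le1$. Condition \eqref{eq:fano} holds for $n\le Kd/16$. With probability at
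least $1/2-1/10$, the reward therefore lies in the class and the error is at least
$c/(2\sqrt d)$. When $n$ is of order $d^{q+1}$, the quantity $(d^{q/2}/n)^{1/4}$ is of order
$d^{-(s+1)/4}$, which is polynomially smaller than $d^{-1/2}$ for $s\ge2$.
\end{proof}

\end{document}
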